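\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bY}{\mathbf{Y}}

\title{\Large An Elementary Proof of Generic Identifiability for the\\ Generalized Additive Partial-Mastery Cognitive Diagnosis Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized additive partial-mastery cognitive diagnosis model (GaPM-CDM) writes each item response function as a weighted sum of monotone functions of the attributes. When these are step functions, the model is known to be generically identifiable in both confirmatory and exploratory settings. The existing proof adapts an argument for restricted latent class models that rests on Kruskal's theorem. This paper gives a short, self-contained proof. Two matrix identities recover the latent classes, and a pigeonhole argument based on additivity recovers the attributes. The only outside facts needed are that a Vandermonde matrix with distinct nodes is invertible and that a nonzero polynomial vanishes on a null set. The same proof allows an unknown latent distribution and an unknown $\bQ$-matrix, and it needs only logarithmically many items in the number of knots.
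\end{abstract}

\section{Introduction}

Cognitive diagnosis models (CDMs) explain responses to test items through a small number of latent attributes. Partial-mastery CDMs \citep{Shang2021} let these attributes vary continuously, and the GaPM-CDM of \citet{CH2025} also frees the item response functions (IRFs) from a parametric form. The weights and curves of such a model can be interpreted only if the distribution of the responses determines them. The main theoretical result of \citet{CH2025}, their Proposition~3.1 (Proposition~1 in their supplement), says that this is generically so when the curves are step functions on a fixed grid.

Their proof views the model as a restricted latent class model (RLCM). It orders the classes by inclusion of item sets to find a triangular submatrix of a marginal probability matrix. For the remaining steps it refers to the proof of Theorem~4.3 of \citet{GuXu2020}, which in turn uses the uniqueness theorem of \citet{Kruskal1977}. This route goes back to \citet{Allman2009} and is also taken in recent work. In particular, \citet{Zhang2026} apply Kruskal's theorem to models with ordered latent variables, using $\lceil\log_2 M\rceil$ items in each of two blocks for a variable with $M$ levels. Their main theorem separates the latent variables through the subset condition of \citet{Kivva2021}, which fails when every item measures every attribute; they treat main-effect models separately in their supplement. For parametric partial-mastery CDMs, \citet{Wu2026} prove local identifiability through a symbolic Jacobian computation.

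This paper proves the result of \citet{CH2025} directly, with no tensor uniqueness theorem. From each of two blocks of items we build unbiased estimators of the class indicators. Their cross-moments are diagonal matrices, and this forces any competing model to have the same classes. Additivity then forces the matching of classes to be a permutation of the attributes. Both generic properties used along the way are checked on a single family of IRFs, the powers of one attribute.

Several ingredients are borrowed. The three-block design is that of \citet{GuXu2020} and \citet{CH2025}. The matrix step is a version of the classical eigenvalue method of latent class analysis \citep{Green1951,Anderson1954}, known for tensors as Jennrich's method \citep{Harshman1970}. Checking a generic rank on a Vandermonde matrix is a device used by \citet{Allman2009}, and the logarithmic item count appears, for their model, in \citet{Zhang2026}. The contribution here is the short complete argument, including the passage from classes to attributes.

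Section~\ref{sec:model} reviews the model and states the result. Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:disc} closes with a discussion.

\section{Generic identifiability of the GaPM-CDM}\label{sec:model}

\subsection{Review of the model and its RLCM representation}

There are $J$ binary responses $\bY=(Y_1,\dots,Y_J)^\top$, independent given $K$ attributes $\mathbf U\in[0,1]^K$. The attributes follow a Gaussian copula with positive definite correlation matrix $\Sigma=(\sigma_{kk'})$. A binary $J\times K$ matrix $\bQ=(q_{jk})$ with no zero row records which attributes each item measures. It is given in the confirmatory setting, and it is the all-ones matrix in the exploratory setting.

Fix $L\ge1$ knots $0<\kappa_1<\dots<\kappa_L<1$. Number the resulting intervals $0,\dots,L$, and let $\zeta_k$ be the number of the interval containing $U_k$. With step-function IRFs, the responses depend on $\mathbf U$ only through the latent class $\zeta\in\cZ=\{0,\dots,L\}^K$:
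\begin{equation}\label{eq:irf}
\eta_j(z):=\mathbb P(Y_j=1\mid\zeta=z)=\sum_{k:\,q_{jk}=1}\alpha_{jk}\,s_{jk}(z_k),\qquad z\in\cZ .
\end{equation}
The weights $\mathcal A=(\alpha_{jk})$ and step heights $\mathcal S=(s_{jk}(l))$ satisfy
\[
\alpha_{jk}\ge0,\qquad \sum_{k}\alpha_{jk}=1,\qquad 0=s_{jk}(0)\le s_{jk}(1)\le\dots\le s_{jk}(L)=1 .
\]
When $q_{jk}=0$ we set $\alpha_{jk}=0$ and read $\alpha_{jk}s_{jk}$ as zero. The parameter space $\Xi$ of $(\mathcal A,\mathcal S)$ is a polytope of full dimension in its free coordinates. The copula has a positive density, so $\nu(z):=\mathbb P(\zeta=z)>0$ for every $z$. Apart from Corollary~\ref{cor:main}, we use nothing else about it.

Write $\eta=(\eta_1,\dots,\eta_J)^\top$, and let $e_k$ be the $k$-th unit vector. Call $a,b\in\cZ$ \emph{disjoint} if $a_kb_k=0$ for all $k$. By \eqref{eq:irf}, $\eta$ is non-decreasing in each attribute, $\eta(0)=0$, and
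\begin{equation}\label{eq:add}
\eta(a+b)=\eta(a)+\eta(b)\qquad\text{for disjoint }a,b .
\end{equation}

\subsection{Main result}

A \emph{proper subvariety} of $\Xi$ is the zero set of a polynomial that does not vanish identically on $\Xi$. Such a set has Lebesgue measure zero, and a finite union of such sets is again a proper subvariety. Fix an integer $m$ with $2^m\ge L+1$.

\begin{condition}[$\bQ$-matrix structure]\label{cond:Q}
The items can be partitioned into sets $\cJ_1,\cJ_2,\cJ_3$ such that:
\begin{itemize}
\item[(i)] each of $\cJ_1$ and $\cJ_2$ consists of $Km$ items, which can be listed as $j(k,t)$ for $1\le k\le K$ and $0\le t<m$ so that $q_{j(k,t),k}=1$;
\item[(ii)] for every $k$, some $j\in\cJ_3$ has $q_{jk}=1$.
\end{itemize}
\end{condition}

The choice $m=L$ is always allowed, and it gives the condition of \citet{CH2025}. In the exploratory setting, Condition~\ref{cond:Q} says $J\ge2Km+1$, which for $m=L$ is their bound $J\ge2KL+1$.

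By a \emph{competing model} we mean any model of the form \eqref{eq:irf} with the same $J,K,L$ that gives the same distribution of $\bY$. Its quantities carry a bar. We place no restriction on $\bar\bQ$ or $\bar\nu$, and we do not assume that its parameters are generic.

\begin{proposition}\label{prop:main}
Under Condition~\ref{cond:Q}, there is a proper subvariety $\cV\subset\Xi$ with the following property. Let $(\mathcal A,\mathcal S)\in\Xi\setminus\cV$, and let $\nu$ be any strictly positive distribution on $\cZ$. Then for every competing model there is a permutation $\rho$ of $\{1,\dots,K\}$ such that
\[
\bar\alpha_{jk}=\alpha_{j\rho(k)}\ \text{ for all }j,k,\qquad \bar s_{jk}=s_{j\rho(k)}\ \text{ whenever }q_{j\rho(k)}=1,
\]
and $\bar\nu$ is the distribution of $(\zeta_{\rho(1)},\dots,\zeta_{\rho(K)})$ under $\nu$.
\end{proposition}

\begin{corollary}\label{cor:main}
In Proposition~\ref{prop:main}, if $\bar\bQ=\bQ$, then columns $k$ and $\rho(k)$ of $\bQ$ are equal for every $k$. If both models have Gaussian copulas and the same knots, then $\bar\sigma_{kk'}=\sigma_{\rho(k)\rho(k')}$ for all $k,k'$.
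\end{corollary}

\begin{remark}[Label swapping]
The proof in \citet{CH2025} treats $\bQ$ and $\Sigma$ as known. In that case $\rho$ must preserve both, by Corollary~\ref{cor:main}. If only the identity does so, for instance if the columns of $\bQ$ are distinct, then $(\bar{\mathcal A},\bar{\mathcal S})=(\mathcal A,\mathcal S)$ exactly. Conversely, relabeling the attributes by a permutation that preserves $\bQ$ and $\Sigma$ never changes the distribution of $\bY$. An example is the swap of the two attributes in an exploratory model with $K=2$. Identifiability must therefore be understood up to these relabelings, and Proposition~\ref{prop:main} leaves no other ambiguity.
\end{remark}

\section{Proof of Proposition~\ref{prop:main}}\label{sec:proof}

We state two lemmas, deduce the proposition from them, and then prove them.

\begin{lemma}\label{lem:gen}
Under Condition~\ref{cond:Q}, outside a proper subvariety $\cV\subset\Xi$, we have $\alpha_{jk}>0$ whenever $q_{jk}=1$, and the following hold.
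\begin{itemize}
\item[(P1)] There are vectors $F=(F_z)_{z\in\cZ}$ and $G=(G_z)_{z\in\cZ}$, functions of the responses in $\cJ_1$ and in $\cJ_2$ respectively, such that
\[
\E(F_z\mid\zeta=w)=\E(G_z\mid\zeta=w)=\mathbf 1(z=w)\qquad\text{for all }z,w\in\cZ .
\]
\item[(P2)] If $a,b,c\in\cZ$ and $\eta_j(a)+\eta_j(b)=\eta_j(c)$ for all $j\in\cJ_3$, then $a$ and $b$ are disjoint and $c=a+b$.
\end{itemize}
\end{lemma}

Taking $b=0$ in (P2) shows that the values $\eta_j(z)$, $j\in\cJ_3$, determine $z$. In particular, $\eta$ is injective.

\begin{lemma}\label{lem:class}
Assume (P1), (P2) and $\nu>0$. For every competing model there is a bijection $\phi:\cZ\to\cZ$ with $\bar\eta=\eta\circ\phi$ and $\bar\nu=\nu\circ\phi$.
\end{lemma}

\subsection{From latent classes to attributes}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Take $\cV$ and $\phi$ from the two lemmas. Since $\bar\eta(0)=0=\eta(0)$, we have $\phi(0)=0$. If $a$ and $b$ are disjoint, then \eqref{eq:add} for the competing model reads $\eta(\phi(a))+\eta(\phi(b))=\eta(\phi(a+b))$. By (P2),
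\begin{equation}\label{eq:phi}
\phi(a)\text{ and }\phi(b)\text{ are disjoint},\qquad \phi(a+b)=\phi(a)+\phi(b).
\end{equation}

Thus $\phi(e_1),\dots,\phi(e_K)$ are $K$ nonzero, pairwise disjoint vectors with $K$ coordinates. Each therefore has exactly one nonzero coordinate $\rho(k)$, and $\rho$ is a permutation. Fix $k$. The vector $\phi(le_k)$ is disjoint from $\phi(e_{k'})$ for all $k'\ne k$, so $\phi(le_k)=\tau(l)e_{\rho(k)}$ for a permutation $\tau$ of $\{0,\dots,L\}$. If $l<l'$ and $\tau(l)>\tau(l')$, then monotonicity of the two models gives, entrywise,
\[
\eta(\tau(l)e_{\rho(k)})=\bar\eta(le_k)\le\bar\eta(l'e_k)=\eta(\tau(l')e_{\rho(k)})\le\eta(\tau(l)e_{\rho(k)}),
\]
contradicting the injectivity of $\eta$. Hence $\tau$ is the identity.

By \eqref{eq:phi}, $\phi(w)=\sum_kw_ke_{\rho(k)}$, which proves the claim about $\bar\nu$. The equality $\bar\eta(le_k)=\eta(le_{\rho(k)})$ says that $\bar\alpha_{jk}\bar s_{jk}(l)=\alpha_{j\rho(k)}s_{j\rho(k)}(l)$. Setting $l=L$ identifies the weights. When $q_{j\rho(k)}=1$, dividing by $\alpha_{j\rho(k)}>0$ identifies the step heights.
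\end{proof}

\subsection{Recovering the latent classes}

\begin{proof}[Proof of Lemma~\ref{lem:class}]
We keep the functions $F$ and $G$ fixed and compute their moments under both models. Define square matrices indexed by $\cZ$:
\[
A_{zw}=\bar\E(F_z\mid\zeta=w),\quad B_{zw}=\bar\E(G_z\mid\zeta=w),\quad D=\operatorname{diag}(\nu),\quad H_j=\operatorname{diag}(\eta_j),
\]
and define $\bar D,\bar H_j$ likewise. For $j\in\cJ_3$, local independence and (P1) give
\[
D=\E(FG^\top)=A\bar DB^\top,\qquad H_jD=\E(Y_jFG^\top)=A\bar H_j\bar DB^\top .
\]
As $D$ is invertible, so are $A$ and $\bar DB^\top$. Substituting the first identity into the second and cancelling $\bar DB^\top$ gives $H_jA=A\bar H_j$. Consequently,
\begin{equation}\label{eq:match}
A_{zw}\ne0\quad\Longrightarrow\quad\eta_j(z)=\bar\eta_j(w)\ \text{ for all }j\in\cJ_3 .
\end{equation}
For each $w$, at most one $z$ satisfies the right-hand side. Since $A$ is invertible, column $w$ has exactly one nonzero entry, in a row $\phi(w)$, and $\phi$ is a bijection.

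Now let $z=\phi(w)$ and $j\notin\cJ_1$. The only nonzero entry in row $z$ of $A$ is $A_{zw}$, so
\begin{equation}\label{eq:read}
\nu(z)=\E(F_z)=A_{zw}\bar\nu(w),\qquad \nu(z)\eta_j(z)=\E(F_zY_j)=A_{zw}\bar\nu(w)\bar\eta_j(w).
\end{equation}
Dividing gives $\bar\eta_j(w)=\eta_j(\phi(w))$. Exchanging $F$ and $G$ gives this equality for $j\notin\cJ_2$, with the same $\phi$, because the right-hand side of \eqref{eq:match} determines $\phi$. Hence $\bar\eta=\eta\circ\phi$. It follows that $A_{zw}=\E(F_z\mid\zeta=z)=1$, and \eqref{eq:read} gives $\bar\nu=\nu\circ\phi$.
\end{proof}

\subsection{The exceptional set}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
It suffices to exhibit finitely many polynomials, each nonzero somewhere on $\Xi$, whose nonvanishing implies the claims. If $q_{jk}=1$ and $r\ge1$, the choice $\alpha_{jk}=1$, $s_{jk}(l)=(l/L)^r$ is admissible and gives
\begin{equation}\label{eq:power}
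\eta_j(w)=(w_k/L)^r .
\end{equation}
Such choices can be made separately for each item. In particular, $\alpha_{jk}$ is a nonzero polynomial when $q_{jk}=1$.

For (P1), write $z_k=\sum_{t<m}z_{kt}2^t$ in binary. Let $M_z$ be the product of the responses to the items $j(k,t)\in\cJ_1$ with $z_{kt}=1$, and put $T_{zw}=\E(M_z\mid\zeta=w)$. By local independence, $T_{zw}$ is the product of the corresponding $\eta_{j(k,t)}(w)$, so $\det T$ is a polynomial. If item $j(k,t)$ has the IRF \eqref{eq:power} with $r=2^t$, then
\[
T_{zw}=\prod_{k=1}^K(w_k/L)^{z_k}\qquad(0^0=1).
\]
This is a Kronecker power of a Vandermonde matrix with distinct nodes, so $\det T\ne0$ at this point. Wherever $\det T\ne0$, take $F=T^{-1}M$. Construct $G$ from $\cJ_2$ in the same way.

For (P2), let $(a,b,c)$ be one of the finitely many triples that violate its conclusion. The equations $a_k+b_k=c_k$ and $a_k^2+b_k^2=c_k^2$ together imply $a_kb_k=0$, so $a_k^r+b_k^r\ne c_k^r$ for some $k$ and some $r\in\{1,2\}$. Choose $j\in\cJ_3$ with $q_{jk}=1$. The polynomial $\eta_j(a)+\eta_j(b)-\eta_j(c)$ is nonzero at \eqref{eq:power}. Wherever it is nonzero, the triple also violates the hypothesis of (P2).
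\end{proof}

\subsection{The $\bQ$-matrix and the copula}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $\bar\bQ=\bQ$. If $q_{j\rho(k)}=1$, then $\bar\alpha_{jk}=\alpha_{j\rho(k)}>0$, so $q_{jk}=1$. Thus $q_{j\rho(k)}\le q_{jk}$, and summing over $k$ forces equality.

For $k\ne k'$ we have $\mathbb P(\zeta_k=\zeta_{k'}=0)=\Phi_2(x,x;\sigma_{kk'})$, where $x=\Phi^{-1}(\kappa_1)$ and $\Phi_2$ is the standard bivariate normal distribution function. For $|\sigma|<1$, the derivative of $\Phi_2(x,x;\sigma)$ in $\sigma$ equals the bivariate normal density at $(x,x)$ \citep{Plackett1954}, which is positive. Hence $\nu$ determines $\Sigma$, and the claim follows from the formula for $\bar\nu$.
\end{proof}

\section{Discussions}\label{sec:disc}

The case $m=L$ of Proposition~\ref{prop:main} and Corollary~\ref{cor:main} gives the identifiability result of \citet{CH2025} in both settings, together with their auxiliary result on the class probabilities. The proof also yields more. The correlation matrix $\Sigma$, which they take as known, is identified. So is $\bQ$, as the support of the weights. Finally, one may take $m=\lceil\log_2(L+1)\rceil$. For the dimensions of their patient-reported outcomes analysis ($J=56$, $K=5$, $L=19$), the exploratory requirement drops from $191$ items to $51$.

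Like the original result, Proposition~\ref{prop:main} concerns step-function IRFs on a fixed grid. Lemma~\ref{lem:class} relies on having finitely many latent classes, and identifiability need not pass to a uniform limit. We therefore make no claim about the piecewise linear sieve used for estimation, whose identifiability needs a separate argument.

\end{document}
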